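# Three-Cornered Hat and Groslambert Covariance: Explicit uncertainty domains with guaranteed coverage for Gaussian clocks sharing a noise type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bars currently attached to three-cornered hat and Groslambert covariance estimates are approximate or depend on a prior. We give explicit confidence limits whose coverage is proved for finite records, at every one-sided level above 50 %, whatever the three clock variances. The upper limit only requires the clock under test and one reference to be Gaussian with the same noise type. This type may be unknown, provided that a lower bound $\nu>1$ on its effective rank is available, and the third independent clock is arbitrary. Independent bands or runs can be combined without increasing the coverage factor. The lower limit is proved for three white, or whitened, Gaussian records of at least two samples. For such records, both limits are asymptotically optimal. We also show that the usual Equivalent Degrees of Freedom (EDF) cannot replace the effective rank, and that Bayesian upper bounds can collapse to zero when their log-uniform prior is widened.

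## I. Introduction

Comparing three independent clocks in pairs gives an unbiased estimate of the variance of each of them. This is the three-cornered hat of Gray and Allan [1] or, in covariance form, the Groslambert covariance (GCov) [2]. Statisticians have known it since Grubbs [3]. The distribution of the estimate depends on all three unknown variances, which makes confidence limits difficult to obtain.

Ekstrom and Koppang gave approximate error bars [4]. Vernotte and Lantz described the distribution of the estimate (the direct problem) and proposed a Monte-Carlo Bayesian treatment of the inverse problem [5]. The later KLTS method removed their Gaussian approximation [6]. Both Bayesian methods were checked against simulations drawn from the prior. Such a check does not give the probability of covering the variance of a given clock.

For the related problem of variance components, the literature offers approximate formulas [7], exact limits that require randomization [8], and intervals with uniform asymptotic coverage [9]. Finite-sample coverage was recently proved for the Behrens–Fisher interval, which concerns means [10]. In our problem, coverage can be secured by projecting a joint confidence region, but the interval then remains too wide at high EDF. One may also maximize numerically over the nuisance parameters, but this gives no formula and is impractical when the spectra are unknown.

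This paper gives two formulas, (6) and (7), that involve only $\chi^2$ and Student quantiles. The upper limit is valid for colored Gaussian noise shared in type by the clock under test and one reference (Theorem 1). The lower limit is valid for white Gaussian records (Theorem 2). For white records, no valid limit is asymptotically better (Theorem 3). To our knowledge, no earlier explicit limits for this problem have both properties.

Several ingredients are borrowed. Representation (3) below is Bartlett's decomposition, also used by Berger and Sun [11]. Optimizing over a sphere of normal scores is the reliability index of Hasofer and Lind [12]. Ehrhard's inequality was applied to lower deviations by Paouris and Valettas [13]. The demonstration of Theorem 2 follows the intersection-union principle [14]. The main new step is a conditioning that makes the upper limit a convex function of the remaining noise.

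## II. Statement of the problem

### A. Clock comparison

For $P\in\{A,B,C\}$, let $\mathsf z_P\in\mathbb R^M$ be the record of the normalized frequency differences $(\bar{\mathsf y}_{P,i+1}-\bar{\mathsf y}_{P,i})/\sqrt2$. The three records are independent. We use the scalar product $\langle p,q\rangle=M^{-1}\sum_ip_iq_i$ and its norm $|\cdot|$. Covariance operators refer to this scalar product, so that the Allan variance $\sigma_P^2=\mathrm E|\mathsf z_P|^2$ of a centered record is the trace of its covariance.

We observe $X=\mathsf z_A-\mathsf z_B$ and $Y=\mathsf z_A-\mathsf z_C$. Independent counter noises may be included in $\mathsf z_B$ and $\mathsf z_C$. We write $\sigma_{AB}^2=\sigma_A^2+\sigma_B^2$, $\hat\sigma_{AB}=|X|$, $\hat\sigma_{CA}=|Y|$ and $\hat\sigma_{BC}=|X-Y|$. Two statistics will be needed:

$$
\hat\sigma_A^2=\langle X,Y\rangle,\qquad \hat\Delta=\sqrt{|X|^2|Y|^2-\langle X,Y\rangle^2}.\tag{1}
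$$

In terms of the three final estimates of [5],
$$\hat\Delta^2=\hat\sigma_A^2\hat\sigma_B^2+\hat\sigma_B^2\hat\sigma_C^2+\hat\sigma_C^2\hat\sigma_A^2.$$
The same expression without hats defines $\Delta\ge0$.

### B. Definition of the problem

**1) Noise models.** We consider two hypotheses.

- **H1 (colored noise).** The records $\mathsf z_A$ and $\mathsf z_B$ are centered Gaussian with covariances $\sigma_A^2R$ and $\sigma_B^2R$, where $\operatorname{tr}R=1$. A number $\nu>1$ is known such that no eigenvalue of $R$ exceeds $1/\nu$. The distribution of $\mathsf z_C$ is arbitrary.
- **H2 (white noise).** Each record consists of $\nu=M\ge2$ independent, identically distributed, centered Gaussian samples.

H2 is a particular case of H1. If the three Gaussian clocks have the same known invertible $R$, whitening the records leads to H2. Since (1) is symmetric in $B$ and $C$, we need not know which reference satisfies H1.

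Under H1, $\nu$ is a lower bound on the *effective rank* $1/\|R\|$, whereas the usual EDF is $1/\operatorname{tr}R^2$. For example, without overlapping, only adjacent samples are correlated for white FM (correlation $-1/2$) and for random walk FM (correlation $1/4$). Hence, for $M\ge3$, the value $\nu=M/2$ is admissible for any unknown mixture of these two noises.

**2) Direct problem and inverse problem.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We fix $0<\alpha<1/2$ and the coverage factor $k=\Phi^{-1}(1-\alpha)$.

- The **direct problem** is to describe the joint distribution of $\hat\sigma_A^2$ and $\hat\Delta$.
- The **inverse problem** is to find statistics $L$ and $U$ such that $\Pr(L>\sigma_A^2)\le\alpha$ and $\Pr(U<\sigma_A^2)\le\alpha$ throughout the model.

For a continuous random variable (r.v.) $W$, we denote by $Q_W(y)$ its quantile of order $\Phi(y)$. Thus $W=Q_W(Z)$ for a standard normal r.v. $Z$, called the *normal score* of $W$. We write $q_n(y)$ and $t_n(y)$ for the functions $Q_W$ of the $\chi^2$ and Student distributions with $n>0$ degrees of freedom.

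## III. Direct problem

### A. Representation by independent variables

**P1.** *Under H1, there are a centered Gaussian vector $x$ of covariance $\nu R$ and a pair $(\rho,e)$ independent of $x$, with $\rho\ge0$ and $|e|=1$, such that*

$$
\nu\hat\sigma_A^2=\sigma_A^2\left(x_1^2+|x_\perp|^2\right)+\rho x_1,\qquad \nu\hat\Delta=\rho|x_\perp|,\tag{2}
$$

*where $x_1=\langle x,e\rangle$ and $x_\perp=x-x_1e$. Under H2, we also have*

$$
\nu\hat\sigma_A^2=\sigma_A^2\xi^2+\Delta\,\xi g,\qquad \nu\hat\Delta=\Delta\,\xi\zeta,\tag{3}
$$

*where $\xi\sim\chi_\nu$, $g\sim N(0,1)$ and $\zeta\sim\chi_{\nu-1}$ are independent.*

*Demonstration.* If $\sigma_{AB}=0$, all terms vanish with $\rho=0$. Otherwise let $\beta=\sigma_A^2/\sigma_{AB}^2$ and

$$
\varepsilon=Y-\beta X=(1-\beta)\mathsf z_A+\beta\mathsf z_B-\mathsf z_C .
$$

The Gaussian vector $(1-\beta)\mathsf z_A+\beta\mathsf z_B$ is uncorrelated with $X$, so $\varepsilon$ is independent of $X$. We have $\hat\sigma_A^2=\beta|X|^2+\langle X,\varepsilon\rangle$. Moreover, $\hat\Delta$ is the area of the parallelogram built on $X$ and $Y$, which equals that built on $X$ and $\varepsilon$. Setting $x=\sqrt\nu X/\sigma_{AB}$ and $\rho e=\sqrt\nu\,\sigma_{AB}\,\varepsilon$ gives (2).

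Under H2, $x$ is a standard Gaussian vector and $\rho e$ is $\Delta$ times an independent one. Decomposing the latter along $x$ and perpendicularly to $x$ gives (3). ∎

### B. Normal scores and convexity

We use two classical results.

- *Ehrhard's inequality* [15]. If $W$ is a convex function of a Gaussian vector, then $t\mapsto\Phi^{-1}(\Pr(W\le t))$ is concave. Hence $Q_W$ is convex. It is concave when $W$ is a concave function.
- *Anderson's inequality* [16]. If $w$ is a centered Gaussian vector and $d$ is fixed, then $\Pr(|w+d|\le t)\le\Pr(|w|\le t)$ for all $t$.

In particular, $Q_{|w|}$ is convex. If no eigenvalue of the covariance of $w$ exceeds 1, the Gaussian tail of $|w|$ gives $\limsup_{y\to\infty}Q_{|w|}(y)/y\le1$. The slope of $Q_{|w|}$ is then at most 1 everywhere.

### C. Colored noise

**P2.** *Let $w$ be a centered Gaussian vector whose covariance has eigenvalues at most 1 and trace at least $n>0$. Then $Q_{|w|}(y)\ge\sqrt{q_n(y)}$ for all $y\le0$.*

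This is proved in Appendix A-1. It reduces the vector $x$ of (2) to two normal scores, whatever its spectrum.

**P3.** *Let $x$ be as in P1 and let $e$ be a fixed unit vector. There are independent standard normal r.v. $Z,Z'$, which are functions of $x$, a number $v\in[0,1]$ and a positive, increasing, convex function $H$ such that*

$$
x_1=vZ,\qquad |x_\perp|\ge H(Z'),\qquad H(y)\ge\sqrt{q_{\nu-1}(y)}\quad\text{for }y\le0.\tag{4}
$$

*Demonstration.* Write $x=TG$, where $T=(\nu R)^{1/2}$ and $G$ is a standard Gaussian vector in the range of $T$. Since $\|T\|\le1$, we have $Te=vg_0$ with $0\le v\le1$ and $g_0$ a unit vector of this range. Put $Z=\langle G,g_0\rangle$ and $w=T(G-Zg_0)$.

Then $x_1=vZ$. The vector $w$ is independent of $Z$ and orthogonal to $e$, so that

$$
x_\perp=w+Z\,(Tg_0)_\perp .
$$

The covariance of $w$ has eigenvalues at most 1 and trace $\nu-|Tg_0|^2\ge\nu-1$. By Ehrhard's inequality and P2, $H=Q_{|w|}$ has the stated properties.

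Let $Z'$ be the normal score of $|x_\perp|$ in its conditional distribution given $Z$. It is independent of $Z$, and Anderson's inequality gives $|x_\perp|\ge H(Z')$. ∎

### D. White noise

The lower limit relies on the following inequality, proved in Appendix A-2.

**P4.** *Let $\nu\ge2$ be an integer, $h=\sqrt{q_\nu}$ and $y_0\ge0$. Then, for all real $y$,*

$$
h(y)-\frac{h(y_0)^2}{h(y)}\le2h'(y_0)\,(y-y_0).\tag{5}
$$

## IV. Inverse problem

### A. Principle of the method

The estimate fluctuates for two reasons: the finite record of clock $A$, and the imperfect rejection of the references. We share the coverage factor between them in quadrature, as $k\cos\phi$ and $k\sin\phi$, and keep the least favorable angle.

**S1.** Compute $\hat\sigma_A^2$ and $\hat\Delta$ from (1).

**S2.** Compute the upper limit

$$
U=\max_{0\le\phi\le\pi/2}\Psi(k\sin\phi,\,k\cos\phi),\qquad
\Psi(u,y)=\nu\,\frac{\hat\sigma_A^2+\hat\Delta\,u/\sqrt{q_{\nu-1}(-y)}}{u^2+q_{\nu-1}(-y)}.\tag{6}
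$$

**S3.** Compute the lower limit

$$
L=\min_{0\le\phi\le\pi/2}\ \nu\,\frac{\hat\sigma_A^2-\hat\Delta\,t_{\nu-1}(k\sin\phi)/\sqrt{\nu-1}}{q_\nu(k\cos\phi)}.\tag{7}
$$

A negative limit may be replaced by 0 without reducing the coverage. We will also use the constant

$$
\gamma=\max_{0\le\phi\le\pi/2}\frac{k\sin\phi}{\sqrt{q_{\nu-1}(-k\cos\phi)}} .
$$

### B. Coverage of the upper limit

**Theorem 1.**

**(a)** *Under H1, $\Pr(U<\sigma_A^2)\le\alpha$.*

**(b)** *Let $\mathbb R^M$ be split into $J$ fixed orthogonal subspaces. Assume that the $J$ components of $(\mathsf z_A,\mathsf z_B)$ are independent, and that each satisfies H1 with its own variances, its own $R_j$ and its own $\nu_j$. Let $\Psi_j$ be the function $\Psi$ computed from the $j$th components of $X$ and $Y$, with the same scalar product. Then*

$$
U_J=\max\Big\{\sum_{j=1}^J\Psi_j(u_j,y_j):\ u_j,y_j\ge0,\ \sum_{j=1}^J(u_j^2+y_j^2)=k^2\Big\}\tag{8}
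$$

*satisfies $\Pr(U_J<\sigma_A^2)\le\alpha$.*

**(c)** *Let $\mathsf z_A,\mathsf z_B$ be centered Gaussian with covariances $\Sigma_A,\Sigma_B$, not necessarily proportional, and let $\mathsf z_C$ be arbitrary. Assume that $\Sigma=\Sigma_A+\Sigma_B$ is invertible, that $1<\nu\le\operatorname{tr}\Sigma/\|\Sigma\|$, and that $\|\Sigma_A\Sigma^{-1}-\beta I\|\le\eta\beta$ for some $\beta>0$. If $\eta'=\eta\sqrt{1+\gamma^2}<1$, then*

$$
\Pr\Big(\frac{1+\eta}{1-\eta'}\,U<\sigma_A^2\Big)\le\alpha .
$$

Part (b) applies to independent runs, or to frequency bands with independent components. The ratio of the noise levels of $A$ and $B$ may change arbitrarily from one to the next. Part (c) shows that a small mismatch of noise types costs only a multiplicative factor, even when the references are much noisier than $A$.

*Demonstration.* Part (a) is the case $J=1$ of (b).

*Conditioning.* Let $a_j$ be the variance of the $j$th component of $\mathsf z_A$, so that $\sigma_A^2=\sum_ja_j$. Apply P1 in each subspace. The vectors $x$ of the different subspaces are independent of one another and of the whole family $(\rho_j,e_j)$. We condition on this family.

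P3 then provides numbers $v_j$, functions $H_j$, and a standard Gaussian vector $\mathbf Z=(Z_j,Z_j')_{j\le J}$ of dimension $2J$. Write $h_j=\sqrt{q_{\nu_j-1}(-y_j)}$. By (2) and (4), $U_J\ge\Gamma(\mathbf Z)$, where

$$
\Gamma(\mathbf Z)=\max\sum_j
\frac{a_j\left[v_j^2Z_j^2+H_j(Z_j')^2\right]+\rho_j\left[v_jZ_j+u_jH_j(Z_j')/h_j\right]}{u_j^2+h_j^2}
$$

and the maximum is over the set in (8).

*Convexity.* The functions $H_j$ are positive and convex, and $a_j,\rho_j,u_j\ge0$. Each sum is therefore a convex function of $\mathbf Z$, and so is the maximum $\Gamma$.

*Values on the ball.* Let $\sum_j(Z_j^2+Z_j'^2)\le k^2$. Take $u_j=v_j|Z_j|$, and take $y_j\ge|Z_j'|$ so that $\sum_j(u_j^2+y_j^2)=k^2$. By (4),
$$H_j(Z_j')\ge H_j(-y_j)\ge h_j.$$
The first bracket is then at least $u_j^2+h_j^2$, and the second is at least $v_jZ_j+u_j\ge0$. Hence $\Gamma(\mathbf Z)\ge\sum_ja_j=\sigma_A^2$.

*Separation.* The convex set $\{\Gamma<\sigma_A^2\}$ does not meet the ball of radius $k$. It is thus contained in a half-space at distance $k$ from the origin, whose probability is $\Phi(-k)=\alpha$ in any dimension. Averaging over the conditioning proves (b).

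*Part (c).* Put $K=\Sigma_A\Sigma^{-1}$. The vector $\varepsilon=Y-KX$ is independent of $X$, and $Y=\beta X+\varepsilon+d$ with $|d|\le\eta\beta|X|$. Let $0\le r\le\gamma$. Split $d$ along $X$ and perpendicularly to $X$. The Cauchy–Schwarz inequality shows that removing $d$ from $Y$ changes $\hat\sigma_A^2+r\hat\Delta$ by at most

$$
\sqrt{1+r^2}\,|X||d|\le\eta'\beta|X|^2 .
$$

Therefore $U$ is at least the limit computed from $X$ and $Y'=(1-\eta')\beta X+\varepsilon$. This pair has representation (2) with $\sigma_A^2$ replaced by $a'=(1-\eta')\beta\operatorname{tr}\Sigma$. The argument above gives $\Pr(U<a')\le\alpha$. It remains to note that $\sigma_A^2=\operatorname{tr}(K\Sigma)\le(1+\eta)\beta\operatorname{tr}\Sigma$. ∎

### C. Coverage of the lower limit

**Theorem 2.** *Under H2, $\Pr(L>\sigma_A^2)\le\alpha$. Equality holds with two perfect references ($\Delta=0<\sigma_A^2$), and with a perfect clock under test ($\sigma_A^2=0<\Delta$). The interval $[L,U]$ contains $\sigma_A^2$ with probability at least $1-2\alpha$.*

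*Demonstration.* If $\sigma_A^2=\Delta=0$, then $L=0$. We exclude this case. For each $\phi$, put

$$
r=\frac{t_{\nu-1}(k\sin\phi)}{\sqrt{\nu-1}},\qquad m=q_\nu(k\cos\phi),\qquad W=g-r\zeta .
$$

By (3), the event $L>\sigma_A^2$ implies, for every $\phi$,

$$
\sigma_A^2\,(\xi-m/\xi)+\Delta W>0.\tag{9}
$$

Let $Z_1$ and $Z_2$ be the normal scores of $\xi$ and $W$. They are independent. P4 gives

$$
\xi-m/\xi\le\lambda(\phi)\,(Z_1-k\cos\phi),\qquad\lambda(\phi)=2h'(k\cos\phi).
$$

Since $\zeta$ is the norm of a Gaussian vector and $r\ge0$, $W$ is a concave function of a Gaussian vector, so $Q_W$ is concave. By the choice of $r$, $Q_W$ vanishes at $k\sin\phi$. Its tangent at this point gives

$$
W\le\mu(\phi)\,(Z_2-k\sin\phi),\qquad\mu(\phi)=\frac{\varphi(k\sin\phi)}{\mathrm E[\varphi(r\zeta)]},
$$

where the denominator is the density of $W$ at 0.

The functions $\lambda$ and $\mu$ are positive and continuous. By the intermediate value theorem, there is a nonrandom $\phi\in[0,\pi/2]$ with
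$$\sigma_A^2\lambda(\phi)\sin\phi=\Delta\,\mu(\phi)\cos\phi.$$
For this angle, $(\sigma_A^2\lambda,\Delta\mu)$ is a positive multiple of $(\cos\phi,\sin\phi)$. Hence (9) implies $Z_1\cos\phi+Z_2\sin\phi>k$, which has probability $\alpha$.

If $\Delta=0$, then $L=\sigma_A^2\xi^2/q_\nu(k)$. If $\sigma_A^2=0$, then $L>0$ exactly when $\sqrt{\nu-1}\,g/\zeta>t_{\nu-1}(k)$. In both cases the error probability equals $\alpha$. The last assertion follows by adding Theorem 1(a). ∎

Under H1 alone, a less sharp lower limit is available. The demonstration of Theorem 1, with $\sigma_A^2=0$, $\rho=1$ and $x$ replaced by $-x$, gives $\Pr(x_1>\gamma|x_\perp|)\le\alpha$. Section III-B and Jensen's inequality give $Q_{|x|}(k)\le\mathrm E|x|+k\le\sqrt\nu+k$. By (2), the quantity

$$
\nu\,\frac{\hat\sigma_A^2-\gamma\hat\Delta}{(\sqrt\nu+k)^2}
$$

therefore exceeds $\sigma_A^2$ with probability at most $2\alpha$.

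### D. Accuracy of the limits

**1) High EDF.** Under H2, (3) shows that the variance of $\hat\sigma_A^2$ is
$$s^2=(2\sigma_A^4+\Delta^2)/\nu.$$
Let $\hat s$ be obtained from $s$ by substituting $\max(\hat\sigma_A^2,0)$ for $\sigma_A^2$ and $\hat\Delta$ for $\Delta$.

**Theorem 3.** *Assume H2.*

**(a)** *For all data, $U$ and $L$ differ from $\hat\sigma_A^2+k\hat s$ and $\hat\sigma_A^2-k\hat s$, respectively, by at most $C(|\hat\sigma_A^2|+\hat\Delta)/\nu$, where $C$ depends only on $\alpha$.*

**(b)** *As $\nu\to\infty$, $(U-\sigma_A^2)/s$ and $(\sigma_A^2-L)/s$ converge in distribution to $N(k,1)$, uniformly over all variances with $s>0$. In particular, both error probabilities tend uniformly to $\alpha$.*

**(c)** *Let $U'$ be any sequence of upper limits, computed from $X$ and $Y$ and possibly randomized, with error probability at most $\alpha$ throughout H2. For fixed positive variances and $t>0$,*

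$$
\limsup_{\nu\to\infty}\Pr(U'<\sigma_A^2+ts)\le\Phi(t-k)=\lim_{\nu\to\infty}\Pr(U<\sigma_A^2+ts).
$$

*The same holds for lower limits, with the events $L'>\sigma_A^2-ts$ and $L>\sigma_A^2-ts$.*

*Demonstration.* Uniformly for $|y|\le k$, we have $q_n(y)=n+y\sqrt{2n}+O(1)$ and $t_n(y)=y+O(1/n)$. The functions of $\phi$ in (6) and (7) are thus equal to

$$
\hat\sigma_A^2\pm\frac k{\sqrt\nu}\left(\sqrt2\,\hat\sigma_A^2\cos\phi+\hat\Delta\sin\phi\right)+O\Big(\frac{|\hat\sigma_A^2|+\hat\Delta}{\nu}\Big).
$$

Taking the extrema proves (a).

By homogeneity, we may assume $2\sigma_A^4+\Delta^2=1$. On this compact set, (3) shows that, uniformly, $(\hat\sigma_A^2-\sigma_A^2)/s$ tends to $N(0,1)$ and that $\hat\sigma_A^2-\sigma_A^2$ and $\hat\Delta-\Delta$ tend to 0 in probability. Together with (a), this proves (b).

For (c), multiply the density of each pair $(X_i,Y_i)$ by $\exp(\theta X_iY_i)$ and normalize. For small $|\theta|$, the result is again a model H2 with positive variances. Its variance for clock $A$ is $\mathrm E_\theta[X_iY_i]$, which has a positive derivative in $\theta$. We can therefore choose $\theta_\nu\to0$ so that this variance equals $\sigma_A^2+ts$.

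Under $\theta_\nu$, the event $U'<\sigma_A^2+ts$ has probability at most $\alpha$. By the Neyman–Pearson lemma, its probability under $\theta=0$ is at most that of $\hat\sigma_A^2\le c_\nu$, where $c_\nu$ is the $\alpha$-quantile of $\hat\sigma_A^2$ under $\theta_\nu$. The uniform normal limit gives $c_\nu=\sigma_A^2+(t-k+o(1))s$, whence the inequality. The equality follows from (b). Taking $\theta_\nu<0$ treats lower limits. ∎

**2) Moderate and low EDF.** Consider the final estimates $(1,1,1)$ with $\nu=20$ under H2. For a 95 % interval, (6) and (7) give $L\approx0.17$ and $U\approx2.85$. The lower bound reported in [5] for this case is 0.

With perfect references, $L$ is the classical $\chi^2$ limit, whereas $U=\nu\hat\sigma_A^2/q_{\nu-1}(-k)$ gives up one degree of freedom. This loss matters when $\nu$ is only a few units. The limit $U$ may then exceed the elementary bound on $\sigma_{AB}^2$ obtained from two clocks.

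For white noise, $U$ can be tightened by numerical integration. Fix $\rho\ge0$ and put $H=\sqrt{q_{\nu-1}}$. For each $\phi$, let $u=k\sin\phi$, $h_\phi=H(-k\cos\phi)$ and $r=u/h_\phi$. Consider the convex function

$$
V(Z,Z')=Z^2+H(Z')^2+\rho\,[Z+rH(Z')].
$$

At the point $-k(\sin\phi,\cos\phi)$, its value is $u^2+h_\phi^2$ and its gradient is
$$\big(\rho-2u,\ (2h_\phi+r\rho)H'(-k\cos\phi)\big).$$
The intermediate value theorem gives an angle $\phi(\rho)$ for which this gradient is a positive multiple of $(\sin\phi,\cos\phi)$. By convexity, the exact $\alpha$-quantile $m(\rho)$ of $V$ is then at least $u^2+h_\phi^2$. Consequently,

$$
U^*=\sup_{\rho\ge0}\ \nu\,\frac{\hat\sigma_A^2+r(\rho)\hat\Delta}{m(\rho)}\le\max(U,0).
$$

If $\sigma_A^2>0$, divide (2) by $\sigma_A^2$ and condition on $(\rho,e)$. One term of the supremum is then below $\sigma_A^2$ with probability exactly $\alpha$. Hence $\max(U^*,0)$ is a valid upper limit under H2.

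### E. Comparison with the usual methods

**1) The usual EDF cannot replace the effective rank.** Take $\sigma_A^2=0$, and let both references be Gaussian with covariance $R$. Let one eigenvalue of $R$ be $n^{-1/2}$, and let the other $M-1$ be equal. As $M\to\infty$, the usual EDF tends to $n$, and $\sqrt n\,\hat\sigma_A^2$ tends in distribution to a product $gg'$ of independent standard normal r.v. If then $n\to\infty$, $\hat\Delta$ tends to 1.

Consider any limits that reduce to $\hat\sigma_A^2\pm k\hat s$ at high EDF, such as (6) and (7) used with $\nu=n$. Their error probability on each side tends to

$$
\Pr(gg'>k)\ge\Phi(-\sqrt k)^2 .
$$

The ratio of this quantity to $\alpha=\Phi(-k)$ tends to infinity as $\alpha\to0$.

**2) The Bayesian upper bound depends on the prior range.** This dependence was noticed in [5] for the lower bound. It also affects the upper bound, even with the exact likelihood of [6].

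**P5.** *Under H2, give the three variances independent log-uniform priors on $[\delta,1/\delta]$. Suppose that $\hat\sigma_{AB},\hat\sigma_{BC},\hat\sigma_{CA}$ are positive and that*

$$
p_A=\frac{\hat\sigma_{BC}^{\,\nu}}{\hat\sigma_{AB}^{\,\nu}+\hat\sigma_{BC}^{\,\nu}+\hat\sigma_{CA}^{\,\nu}}>1-\alpha .
$$

*Then the posterior $(1-\alpha)$-quantile of $\sigma_A^2$ tends to 0 as $\delta\to0$.*

*Demonstration.* Call the variances $a,b,c$, so that $\Delta^2=ab+bc+ca$. The likelihood is proportional to

$$
\Delta^{-\nu}\exp\Big[-\nu\,\frac{a\hat\sigma_{BC}^2+b\hat\sigma_{CA}^2+c\hat\sigma_{AB}^2}{2\Delta^2}\Big].
$$

Where $a$ is the smallest variance, $bc\le\Delta^2\le3bc$. The likelihood is then at most
$$(bc)^{-\nu/2}\exp\left[-\nu\hat\sigma_{AB}^2/(6b)-\nu\hat\sigma_{CA}^2/(6c)\right],$$
which is integrable with respect to $\mathrm db\,\mathrm dc/(bc)$. By dominated convergence, the integral of the likelihood over $b,c\ge a$ tends to $C_\nu(\hat\sigma_{AB}\hat\sigma_{CA})^{-\nu}$ as $a\to0$, where $C_\nu$ depends only on $\nu$. This integral is $O(a^{-\nu})$ as $a\to\infty$.

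The unnormalized posterior mass of this region is therefore equivalent to $C_\nu(\hat\sigma_{AB}\hat\sigma_{CA})^{-\nu}\ln(1/\delta)$. All but a bounded part of it lies below any fixed positive value of $a$. The two other regions are treated in the same way, so the share of the first one tends to $p_A$. ∎

For the triplet $(0.1,1,1)$ with 20 EDF studied in [5], $p_A\approx0.995$. More generally, if $0<\sigma_A^2<\min(\sigma_B^2,\sigma_C^2)$, then $p_A\to1$ in probability as $\nu\to\infty$. The coverage of the Bayesian upper bound for the best clock thus tends to 0 when $\delta\to0$ and then $\nu\to\infty$. The effect is slow, since it is governed by $\ln(1/\delta)$.

## V. Conclusion

For three Gaussian clocks with white or whitened records of at least two samples, (6) and (7) solve the inverse problem with guaranteed coverage and asymptotically optimal accuracy. Each limit requires one optimization over an angle, with no prior and no simulation. The upper limit remains valid for an unknown noise type, with effective rank at least $\nu>1$, shared by the clock under test and one reference. The third clock may then be arbitrary: it can, for instance, be any time scale computed from further independent clocks.

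Three cases are not settled here. The formulas are not defined for $\nu=1$. The lower limit (7) is proved only under H2. Finally, when neither reference shares the noise type of the clock under test, our guarantees are restricted to parts (b) and (c) of Theorem 1.

## References

[1] J. E. Gray and D. W. Allan, "A method for estimating the frequency stability of an individual oscillator," *Proc. 28th Annu. Symp. Frequency Control*, 1974, pp. 243–246.

[2] D. Fest, J. Groslambert and J.-J. Gagnepain, "Individual characterization of an oscillator by means of cross-correlation or cross-variance method," *IEEE Trans. Instrum. Meas.*, vol. 32, 1983.

[3] F. E. Grubbs, "On estimating precision of measuring instruments and product variability," *J. Amer. Statist. Assoc.*, vol. 43, pp. 243–264, 1948.

[4] C. R. Ekstrom and P. A. Koppang, "Error bars for three-cornered hats," *IEEE Trans. UFFC*, vol. 53, pp. 876–879, 2006.

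[5] F. Vernotte and É. Lantz, "Three-cornered hat and Groslambert covariance: A first attempt to assess the uncertainty domains," *IEEE Trans. UFFC*, vol. 66, pp. 643–653, 2019.

[6] É. Lantz *et al.*, "KLTS: A rigorous method to compute the confidence intervals for the three-cornered hat and for Groslambert covariance," arXiv:1904.05849, 2019.

[7] F. A. Graybill and C.-M. Wang, "Confidence intervals on nonnegative linear combinations of variances," *J. Amer. Statist. Assoc.*, vol. 75, pp. 869–873, 1980.

[8] W. C. Healy, Jr., "Limits for a variance component with an exact confidence coefficient," *Ann. Math. Statist.*, vol. 32, pp. 466–476, 1961.

[9] M. Shedden and K. O. Ekvall, "Score-based confidence intervals for variance-covariance parameters in linear mixed models," arXiv:2610.04181, 2026.

[10] G. Taraldsen, "Validity of the Behrens–Fisher solution," arXiv:2611.06987, 2026.

[11] J. O. Berger and D. Sun, "Objective priors for the bivariate normal model," *Ann. Statist.*, vol. 36, pp. 963–982, 2008.

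[12] A. M. Hasofer and N. C. Lind, "Exact and invariant second-moment code format," *J. Eng. Mech. Div. ASCE*, vol. 100, pp. 111–121, 1974.

[13] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions," *Ann. Probab.*, vol. 46, pp. 1441–1454, 2018.

[14] R. L. Berger, "Multiparameter hypothesis testing and acceptance sampling," *Technometrics*, vol. 24, pp. 295–300, 1982.

[15] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

[16] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

[17] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probab. Theory Relat. Fields*, vol. 126, pp. 184–202, 2003.

[18] E. Hallman, "Extremal bounds for Gaussian trace estimation," arXiv preprint, 2024.

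[19] M. Yamazato, "Unimodality of infinitely divisible distribution functions of class L," *Ann. Probab.*, vol. 6, pp. 523–531, 1978.

[20] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[21] C. Berg and H. L. Pedersen, "The Chen–Rubin conjecture in a continuous setting," *Methods Appl. Anal.*, vol. 13, pp. 63–88, 2006.

[22] I. W. Saunders and P. A. P. Moran, "On the quantiles of the gamma and F distributions," *J. Appl. Probab.*, vol. 15, pp. 426–432, 1978.

## Appendix

### A-1. Lower quantiles of a colored variance estimate

We prove P2. Related extremal results appear in [17] and, under an effective rank constraint, in [18]. We follow their idea of combining a variation of the spectrum with unimodality. Four published facts are used.

1. A sum of independent gamma r.v., with any positive scales, is self-decomposable and hence unimodal [19].
2. Integration against the kernel $e^{-v/(2\mu)}$, for $v,\mu>0$, does not increase the number of sign changes of a function. If this number is unchanged, so is the order of the signs [20].
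3. The difference $q_m(0)-m$ is negative and decreasing for real $m>0$ [21].
4. For $y<0$, the difference $q_m(0)-q_m(y)$ increases with $m$ [22].

**1) Reduction to a compact family.** We have $|w|^2=\sum_i\lambda_ig_i^2$, with independent standard normal $g_i$ and $0\le\lambda_i\le1$. Decreasing the $\lambda_i$, we may assume $\sum_i\lambda_i=n$. Let $0=\ell_0<\ell_1<\dots<\ell_p=1$ include all the $\lambda_i$. For $c_j\ge0$ with $\sum_jc_j=n$, define

$$
S_c=c_0+\sum_{j=1}^p\ell_j\,\chi^2_{c_j/\ell_j},
$$

with independent terms and $\chi_0^2=0$. This family contains the distribution of $|w|^2$.

Fix $x>0$. The function $F(c)=\Pr(S_c\le x)$ is upper semicontinuous, so it attains a maximum, which is positive. We claim that $c_j=0$ for $0<j<p$ at any maximizer.

**2) First variation.** Suppose that $c_j>0$ for such an index at a maximizer. Since $F(c)>0$, we have $x>c_0$. By the gamma–Dirichlet factorization, $S_c-c_0$ is a $\chi^2$ r.v. with positive degrees of freedom, multiplied by an independent r.v. with values in $[\ell_1,1]$. The density $f$ of $S_c$ is therefore jointly continuous in $(c,x)$ near the point considered.

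The Laplace transform of $S_c$ is

$$
\mathrm E\,e^{-tS_c}=\exp\Big[-tc_0-t\sum_{i=1}^p\frac{c_i}{\ell_i}\int_0^{\ell_i}\frac{\mathrm d\mu}{1+2\mu t}\Big].
$$

Define

$$
\psi(\mu)=\int_0^\infty f(x-v)\,\frac{e^{-v/(2\mu)}}{2\mu}\,\mathrm dv,\qquad
\Lambda(\ell)=\frac1\ell\int_0^\ell\psi(\mu)\,\mathrm d\mu,
$$

with $\Lambda(0)=f(x)$ by continuity. Divide the transform by $t$, differentiate with respect to $c_i$, and invert. This gives

$$
\partial F/\partial c_i=-\Lambda(\ell_i).\tag{10}
$$

The identity holds pointwise, as a one-sided derivative where $c_i=0$, because $F$ and $\Lambda(\ell_i)$ are continuous in $(c,x)$ near our point.

By fact 1, for any constant $\theta$, the signs of $f(x-v)-\theta$ form a subsequence of $(-,+,-)$ as $v$ increases. By fact 2, the same is true of $\psi(\mu)-\theta$. It is then true of its primitive $\ell\,[\Lambda(\ell)-\theta]$, which starts from 0. Thus $\Lambda$ is unimodal.

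Moreover, $\Lambda$ is positive and analytic on $(0,\infty)$ and tends to 0 at infinity, so it is constant on no interval. Hence
$$\Lambda(\ell_j)>\min(\Lambda(0),\Lambda(1)).$$
By (10), moving a small part of $c_j$ to $c_0$ or to $c_p$ increases $F$. This contradiction proves the claim.

**3) Comparison of the remaining distributions.** We have obtained

$$
\Pr(|w|^2\le x)\le\max_{0\le m\le n}\Pr(\chi_m^2+n-m\le x).
$$

Take $x=q_n(y)$ with $y\le0$. The term $m=0$ vanishes because $x<n$. By facts 3 and 4, $q_m(y)-m$ decreases with $m$, so $x-n+m\le q_m(y)$ for $0<m\le n$. Every term is thus at most $\Phi(y)$, which proves P2. ∎

### A-2. A tangent inequality for the $\chi$ distribution

We prove P4. By Section III-B, $h$ is convex and $h'\le1$. Let $f$ be the density of $\chi_\nu$, so that $f(h)h'=\varphi$.

**1) Lower bound on the slope.** With $p=(\nu-1)/2\ge1/2$, Stirling's lower bound gives

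$$
\max f=\frac{\sqrt2\,p^pe^{-p}}{\Gamma(p+1/2)}\le\sqrt{\frac e\pi}\Big(1+\frac1{2p}\Big)^{-p}\le\sqrt{\frac e{2\pi}} .
$$

Hence $h'(0)\ge e^{-1/2}$, and

$$
e^{-1/2}\le h'(y)\le1\qquad\text{for }y\ge0.\tag{11}
$$

**2) Concavity of $\ln h$.** Put $\ell=\ln h$ and $\Theta=\ell''/\ell'^2$, so that $h''/h'=(1+\Theta)\ell'$. Differentiating the logarithm of $f(h)h'=\varphi$, and then differentiating twice more, gives

$$
\begin{aligned}
\Theta&=h^2-\nu-y/\ell',\\
\Theta'&=(2h'^2-1)/\ell'+y\Theta,\\
\Theta''&=4h'^2+2(1+h'^2)\Theta+y\Theta'.
\end{aligned}\tag{12}
$$

Thus $(\varphi\Theta)'=\varphi\,(2h'^2-1)/\ell'$. Since $h'$ is nondecreasing, this derivative can change sign only from negative to positive.

Furthermore, $\varphi\Theta=\varphi\,(h^2-\nu)-y\,hf(h)$ tends to 0 at both ends of the real line. At $+\infty$, this follows from (11) and $f(h)=\varphi/h'$. At $-\infty$, it follows from $hf(h)\sim\nu\Phi(y)$. Therefore $\Theta\le0$, and $\ell$ is concave.

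**3) A stronger bound for $y\ge0$.** By fact 3 of Appendix A-1,
$$\Theta(0)=q_\nu(0)-\nu\le2\ln2-2<-1/2.$$
At a local maximum of $\Theta$ in $(0,\infty)$, (11) and (12) give

$$
\Theta\le-\frac{2h'^2}{1+h'^2}\le-\frac2{1+e}<-\frac12 .
$$

If $\Theta$ exceeded $-1/2$ at some positive point, it would therefore stay above $-1/2$ afterwards. We would then have $(\ln h')'\ge\ell'/2$, and $h'$ would be unbounded, contrary to (11). Hence $\Theta\le-1/2$, that is,

$$
(\ln h')'\le\ell'/2\qquad\text{for }y\ge0.\tag{13}
$$

**4) Demonstration of (5).** Put $t=h(y)/h(y_0)$. If $y\le y_0$, then $t\le1$, and the concavity of $\ell$ gives

$$
h(y_0)\,(t-1/t)\le2h(y_0)\ln t\le2h'(y_0)(y-y_0).
$$

If $y\ge y_0$, then (11) and (13) give $h'(y)\le h'(y_0)\sqrt{\min(t,e)}$. The derivative of the left-hand side of (5) is therefore

$$
h'(y)\,(1+t^{-2})\le h'(y_0)\,\sqrt{\min(t,e)}\,(1+t^{-2}).
$$

The factor multiplying $h'(y_0)$ is at most 2. Indeed, it is a convex function of $\ln t$ for $1\le t\le e$, it equals 2 at $t=1$, it is below 1.88 at $t=e$, and it decreases afterwards. Integrating from $y_0$ proves (5). ∎
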